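\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\losspref}{\mathcal{L}_{\mathrm{pref}}}
\newcommand{\losspo}{\mathcal{L}_{\mathrm{SPO}}}
\newcommand{\dkl}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\softmax}{\operatorname{Softmax}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\defeq}{\overset{\text{\tiny def}}{=}}

\title{Regularized Soft Preference Optimization:\\ A Sharp Threshold for Global Convergence}
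\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft Preference Optimization (SPO) aligns a generative model by minimizing a preference loss with exponent $\alpha$ plus a KL regularizer. Its convergence theorem covers only the preference loss, and assumes the Bradley--Terry (BT) model. We extend the theorem to the full objective, without the BT assumption, and find the exact limit of this extension. Let $\Delta$ be the range of the log-ratio between the reference model and the unregularized minimizer, and let $R_\alpha=1+\frac1{1+\alpha}+\frac2\alpha\log(1+\alpha)$. If $\Delta\le R_\alpha$, then for every regularization strength the tabular objective has a single stationary point, which is globally absorbing. If $\Delta<R_\alpha$, convergence is exponential at a rate that does not depend on the number of responses or on the comparison graph. Arbitrarily close above $R_\alpha$, the objective can have exponentially many spurious local minima, even under the BT model. The same constant separates polynomial-time minimization from NP-hardness.
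\end{abstract}

\section{Introduction}
Preference alignment adjusts a pre-trained model $\piref$ so that its outputs agree with a dataset $\D$ of expert comparisons. Reinforcement Learning from Human Feedback does this through a learned reward model \citep{ouyang2022}, whereas Direct Preference Optimization (DPO) fits the policy to the comparisons directly \citep{rafailov2023}. Soft Preference Optimization (SPO), introduced by \citet{spo2024}, is a direct method whose distinguishing feature is a regularizer over the whole output distribution. It minimizes
\begin{equation}\label{eq:spo}
\losspo(\pi)\,=\,\losspref(\pi)+\beta\,\dkl(\pi\,\|\,\piref).
\end{equation}
The main theorem of \citet{spo2024} states that, in the tabular model and under the Bradley--Terry (BT) assumption, $\losspref$ has a unique and globally absorbing minimizer and no other stationary point.

That theorem concerns $\beta=0$, while the algorithm is run with $\beta>0$. Convexity does not close this gap in any evident way. The preference loss is convex in $\log\pi$ and the regularizer is convex in $\pi$, but in general neither is convex in the coordinates of the other.

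In this work, we determine how far the theorem extends to \eqref{eq:spo}. The answer depends on the \emph{mismatch} $\Delta$, the range of the log-ratio between $\piref$ and the minimizer of $\losspref$, and on the constant
\begin{equation}\label{eq:R}
R_\alpha\,\defeq\,1+\frac{1}{1+\alpha}+\frac{2}{\alpha}\log(1+\alpha),
\end{equation}
where $\alpha$ is the exponent of the preference loss. When $\Delta\le R_\alpha$, the uniqueness and convergence conclusions hold for every $\beta$. They require neither the BT model nor full support, so they also apply to finite and intransitive datasets. Strictly below the threshold, we obtain a dimension-free convergence rate (Section~\ref{sec:landscape}). The guarantees carry over to best-of-$n$ and ranked data with the same constant (Section~\ref{sec:rank}).

The constant cannot be increased. Above it we construct BT instances with exponentially many spurious local minima, and we show that no efficient algorithm can minimize the loss unless $\mathrm{P}=\mathrm{NP}$ (Section~\ref{sec:sharp}). The positive results rest on a change of variables that turns \eqref{eq:spo} into a convex program. The negative results show that the point where this change of variables stops working is the true boundary of the problem.

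\section{Background}\label{sec:background}
In the tabular model the loss is a weighted sum of independent problems, one per query. We therefore fix a query and omit it from the notation. The response space is $\Y=\{1,\dots,K\}$ with $K\ge2$. A \emph{policy}, including $\piref$, is a probability vector on $\Y$ with positive entries. Functions of vectors act entrywise, $\sigma$ is the sigmoid, and $\osc(z)=\max_i z_i-\min_i z_i$.

\textbf{The preference loss.} Let $\D$ be a distribution over pairs $(i,j)$ of a winner $i$ and a loser $j$. For $\alpha>0$ and a fixed symmetric positive weight function $\mu$, the SPO preference loss is
\begin{equation}\label{eq:pref}
\losspref(\pi)\defeq-\frac1\alpha\sum_{i,j}\D(i,j)\,\mu(i,j)\,\log\frac{\pi_i^\alpha}{\pi_i^\alpha+\pi_j^\alpha}.
\end{equation}
The basic version of SPO has $\mu\equiv1$. The data are \emph{BT-consistent} with rewards $r$ if $\D(i,j)=e^{r_i-r_j}\D(j,i)$ for all $i,j$ \citep{bradley1952}.

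We call the data \emph{connected} if the directed graph with an arc $i\to j$ whenever $\D(i,j)>0$ is strongly connected. This is weaker than full support, and it is the classical condition under which $\losspref$ has a unique minimizer \citep{zermelo1929,ford1957}. We denote this minimizer by $\pi^*$. For BT-consistent data, $\pi^*=\softmax(r/\alpha)$. The \emph{mismatch} is
\begin{equation}\label{eq:Delta}
\Delta\defeq\osc\big(\log(\piref/\pi^*)\big).
\end{equation}

\textbf{The dynamics.} Following \citet{spo2024}, we study the projected gradient flow
\begin{equation}\label{eq:flow}
\dot\pi=-\Pi\,\nabla_\pi\losspo(\pi),
\end{equation}
where $\Pi$ is the orthogonal projection onto vectors whose entries sum to zero. A policy is \emph{stationary} if the right-hand side vanishes. It is \emph{globally absorbing} if the flow from every policy exists for all time, stays positive, and converges to it.

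\section{Regularized SPO: Landscape and Convergence}\label{sec:landscape}
To state the main theorem we need one more quantity. Let $\kappa$ be the largest number such that the second derivative of $t\mapsto\losspref(\softmax(\log\pi^*+tz))$ at $t=0$ is at least $\kappa\Var_{\pi^*}(z)$ for all $z\in\R^K$. It is positive for connected data.

\begin{theorem}\label{th:main}
Let $\alpha>0$ and $\beta\ge0$, and let the data be connected. Suppose that
\[
\text{(a)}\quad \Delta\le R_\alpha,\qquad\text{or}\qquad\text{(b)}\quad 2\beta\Delta\, e^{(1+\alpha)\Delta}\le\kappa .
\]
Then $\losspo$ has a unique minimizer $\pi^\circ$. This minimizer is globally absorbing, there is no other stationary point, and $\osc(\log(\pi^\circ/\pi^*))\le\Delta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Condition (b) always holds for $\beta=0$, so the theorem contains Theorem~1 of \citet{spo2024} for all $\alpha>0$. This part is a perturbation argument. The substance lies in condition (a), which places no restriction on $\beta$, on $K$, on how often each pair is compared, or on how small the probabilities are. Under the BT model it reads $\osc(\log\piref-r/\alpha)\le R_\alpha$. The threshold lies in $(1,4)$. It tends to $4$ as $\alpha\to0$, equals $\frac32+\log4\approx2.89$ at $\alpha=1$, and tends to $1$ as $\alpha\to\infty$.

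Below the threshold, the convergence can be quantified. Write $\gap(\pi)=\losspo(\pi)-\losspo(\pi^\circ)$.

\begin{theorem}\label{th:rate}
Let $\alpha,\beta>0$, let the data be connected, and suppose that $\delta\defeq R_\alpha-\Delta>0$. Then every policy $\pi$ satisfies
\begin{equation}\label{eq:PL}
\gap(\pi)\ge\frac{\beta\delta}{16}\,\dkl(\pi\,\|\,\pi^\circ),
\qquad
\big\|\Pi\nabla\losspo(\pi)\big\|_2^2\ge\frac{\beta\delta}{4}\min\Big\{\gap(\pi),\frac{\beta\delta}{2}\Big\}.
\end{equation}
Consequently, along the flow \eqref{eq:flow}, for any positive $g_0\ge\gap(\pi(0))$,
\[
\gap(\pi(t))\le g_0\exp\Big(-t\,\min\Big\{\frac{\beta\delta}{4},\frac{\beta^2\delta^2}{8g_0}\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. For $\mu\equiv1$ and $\pi(0)=\piref$, one can take $g_0=4$. The bound then depends on the instance only through $\beta\delta$.

\section{Sharpness of the Threshold}\label{sec:sharp}
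We now show that condition (a) cannot be relaxed, even in the setting of the original theorem. An instance is \emph{standard} if $\mu\equiv1$ and $\D$ has full support and is BT-consistent.

\begin{theorem}\label{th:minima}
Fix $\alpha,\beta>0$ and $R>R_\alpha$. There is a $c>0$ such that, for every sufficiently large $K$, some standard instance with $K$ responses and $\Delta<R$ has at least $2^{cK}$ strict local minima of $\losspo$ that are not global minima.
\end{theorem}

The construction, given in Appendix~\ref{app:minima}, uses good responses to which $\piref$ assigns more probability than the data warrant. Each can rest either near its probability under $\pi^*$, where the regularizer pulls only weakly, or nearer to its reference probability, where the preference loss has saturated. These choices are almost independent across responses. Coupling them suitably defeats every efficient algorithm, and not only gradient methods.

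\begin{theorem}\label{th:complexity}
Fix rational $\alpha,\beta>0$ and a number $R>0$. Given a standard instance with rational $\D$ and $\piref$ that is promised to satisfy $\Delta\le R$, consider the problem of finding a policy whose loss $\losspo$ is within $\epsilon$ of the minimum.
\begin{enumerate}
\item[(i)] If $R\le R_\alpha$, the problem can be solved in time polynomial in the input length and $\log(1/\epsilon)$.
\item[(ii)] If $R>R_\alpha$, the problem is NP-hard, already for $\epsilon=K^{-3}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:complexity}. Both negative results hold for each fixed $\beta$, including the value $\beta=1$ in Algorithm~1 of \citet{spo2024}.

\section{Other Data Types: Best-of-$n$ and Ranked Preferences}\label{sec:rank}
The SPO losses for richer feedback are finite sums of the form
\begin{equation}\label{eq:general}
\losspref(\pi)=-\frac1\alpha\sum_{(S,i)}w(S,i)\,\log\frac{\pi_i^\alpha}{\sum_{j\in S}\pi_j^\alpha},
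\end{equation}
where $S$ is a list of responses, possibly with repetitions, $i\in S$ is the chosen response, and the weights $w(S,i)\ge0$ are fixed.

\textbf{Best-of-$n$ data} contribute one term per sample, in which $S$ lists the $n$ candidates.

\textbf{Ranked data} contribute $n-1$ terms per sample. In the $k$-th term, $i$ is the response of rank $k$, and $S$ lists the responses of rank $k,\dots,n$.

We call such data connected if the graph with arcs $i\to j$, for $j\in S$ and $w(S,i)>0$, is strongly connected. The definitions of $\pi^*$, $\Delta$ and $\kappa$ are unchanged.

\begin{theorem}\label{th:general}
Theorems~\ref{th:main} and~\ref{th:rate} hold, with the same constants, for every loss of the form \eqref{eq:general}.
\end{theorem}

Appendices~\ref{app:main} and~\ref{app:rate} are written at this level of generality. Under the $n$-ary BT model or the Plackett--Luce model with full support, Theorems~3 and~4 of \citet{spo2024} identify $\pi^*$ as $\softmax(r/\alpha)$. For fixed weights, Theorem~\ref{th:general} extends those two results to the regularized loss.

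\section{Comparative Analysis: SPO Versus Regularized DPO}\label{sec:comparison}
The HyPO algorithm of \citet{song2024} adds the same regularizer to the DPO loss. With temperature $\alpha$, the DPO loss equals $\alpha\losspref(\tilde\pi)$, where $\tilde\pi\propto\pi/\piref$ and $\mu\equiv1$. This is a translation in $\log\pi$, so the conclusions of Lemma~\ref{lem:rep} below hold for the DPO loss divided by $\alpha$. Our proofs of Theorems~\ref{th:main} and~\ref{th:rate} use nothing else about the preference loss, so both theorems apply.

The two methods differ in what the mismatch measures. Under the BT model, the DPO minimizer is proportional to $\piref\, e^{r/\alpha}$, and condition (a) becomes
\[
\osc(r)\le\alpha+\frac{\alpha}{1+\alpha}+2\log(1+\alpha),
\]
whatever the reference model. For SPO, the rewards may have any range, provided that $\log\piref$ tracks $r/\alpha$.

\section{Related Works}\label{sec:related}
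The closest work is \citet{spo2024}, whose theorems treat the unregularized loss under a reward model. In logit coordinates, that loss is a BT or Luce negative log-likelihood. Existence and uniqueness of its minimizer go back to \citet{zermelo1929} and \citet{ford1957}, and \citet{hunter2004} treats multiway comparisons. \citet{vojnovic2019} give linear rates for gradient and MM methods that depend on the algebraic connectivity of the comparison graph. Lemma~\ref{lem:rep} belongs to this classical theory.

Several works analyze the optimization of direct alignment methods. \citet{shi2024} prove linear and quadratic rates for tabular DPO under different samplers. \citet{chen2026} study stability and oscillation of iterated IPO and DPO when the sampler and the reference model follow the policy. In these works each round's loss is convex in the logits and has no separate reverse KL term. \citet{song2024} include such a term and study it from the viewpoint of data coverage. We are not aware of an earlier landscape or complexity threshold for the sum \eqref{eq:spo}.

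Our convexification is modeled on uniqueness proofs for sublinear elliptic equations. \citet{brezis1986} prove uniqueness when the nonlinearity divided by the unknown is decreasing, and \citet{diaz1987} use the convexity of the Dirichlet energy in the square of a positive function. Our substitution tends to squaring, up to a factor, as $\alpha\to0$, and \eqref{eq:picone} is the standard discrete Picone identity. What we add is a substitution adapted to the softmax loss, a treatment of the normalization, and the matching lower bounds. The second inequality in \eqref{eq:PL} is of the type introduced by \citet{polyak1963}. A uniqueness threshold is also known to coincide with a computational threshold in the hard-core model \citep{weitz2006,sly2010}, by different arguments.

\section{Limitations}\label{sec:limit}
\textbf{Limitations of the guarantee.} The threshold is sharp in the worst case. Particular instances above it can be benign, as condition (b) shows. For the small values of $\alpha$ used in practice, $\Delta$ will often exceed $R_\alpha$, and it is then the negative results that are informative.

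We also keep the weights fixed, whereas \citet{spo2024} let them depend on $\pi$ when $\beta=0$. For $\beta>0$, some restriction is necessary. Take $K=2$ with full support and $\Delta>0$. At every policy strictly between $\pi^*$ and $\piref$, the two terms of \eqref{eq:spo} have derivatives of opposite signs. A positive policy-dependent weight can therefore make them cancel on a whole interval.

\textbf{Limitations of this study.} We analyze the tabular model with the exact KL divergence, rather than neural models or the token-wise estimator of \citet{spo2024}, and we report no experiments. We exclude $\alpha=0$, where the preference loss is linear in $\log\pi$ and is either constant or unbounded below.

\newpage
\appendix
\begin{center}\Large\bf Appendices\end{center}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We work with the general loss \eqref{eq:general}, so this appendix and the next also prove Theorem~\ref{th:general}. The plan is to confine all stationary points to a box by a maximum principle, and then to realize them as critical points of a strictly convex function.

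Let $w_S=\sum_i w(S,i)$. All sums over $S$ run over the lists with $w_S>0$.

\begin{lemma}\label{lem:rep}
For connected data, $\losspref$ has compact sublevel sets in the open simplex and a unique minimizer $\pi^*$. For $\theta\in\R^K$, let $\pi_\theta\propto\pi^*e^\theta$. There are distributions $q_S$, each with support $S$, such that
\begin{equation}\label{eq:ell}
\ell(\theta)\defeq\losspref(\pi_\theta)-\losspref(\pi^*)=\sum_S w_S\Big[\frac1\alpha\log\Exp_{q_S}e^{\alpha\theta}-\Exp_{q_S}\theta\Big].
\end{equation}
With $s_S\defeq q_Se^{\alpha\theta}/\Exp_{q_S}e^{\alpha\theta}$, we have
\begin{equation}\label{eq:ellderiv}
\nabla\ell(\theta)=\sum_Sw_S(s_S-q_S),\qquad z^T\nabla^2\ell(\theta)z=\alpha\sum_Sw_S\Var_{s_S}(z),
\end{equation}
and the last expression is positive for every nonconstant $z$.
\end{lemma}

\begin{proof}
Each term of \eqref{eq:general} is nonnegative, and the term $(S,i)$ is at least $w(S,i)\log(\pi_j/\pi_i)$ for every $j\in S$. On a sublevel set, $\pi_j/\pi_i$ is therefore bounded along every arc, and by strong connectivity it is bounded for all $i,j$. This gives compactness and the existence of a minimizer $\pi^*$.

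Let $q_S(j)$ be proportional to $(\pi_j^*)^\alpha$ times the multiplicity of $j$ in $S$. Then
\[
\ell(\theta)=\sum_S\frac{w_S}{\alpha}\log\Exp_{q_S}e^{\alpha\theta}-\sum_{(S,i)}w(S,i)\theta_i.
\]
Since $\nabla\ell(0)=0$, the last sum equals $\sum_Sw_S\Exp_{q_S}\theta$. This proves \eqref{eq:ell}, and differentiation gives \eqref{eq:ellderiv}. If the Hessian form vanishes at $z$, then $z$ is constant on every list, and hence constant. So $\ell$ is strictly convex modulo constant vectors, and $\pi^*$ is unique.
\end{proof}

In particular, $\kappa>0$. For BT-consistent pairwise data, the winner of each pair is chosen with probability proportional to $e^{r}$. The gradient then vanishes at $\softmax(r/\alpha)$, which identifies $\pi^*$.

Define $d=\log(\piref/\pi^*)-m_0$, where $m_0$ is the least entry of $\log(\piref/\pi^*)$. Thus $0\le d_i\le\Delta$. Put $P(\theta)=\sum_i\pi_i^*e^{\theta_i}$ and $C=\losspref(\pi^*)-\beta m_0$. Then
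\begin{equation}\label{eq:F}
F(\theta)\defeq\losspo(\pi_\theta)-C=\ell(\theta)+\beta\big(\Exp_{\pi_\theta}[\theta-d]-\log P(\theta)\big).
\end{equation}
The function $F$ is unchanged when a constant is added to $\theta$, and $\pi_\theta$ is stationary if and only if $\nabla F(\theta)=0$. Write $\pi=\pi_\theta$ and $a=\theta-d-\Exp_\pi[\theta-d]$. The derivative of the parenthesis in \eqref{eq:F} along $z$ is $\operatorname{Cov}_\pi(z,\theta-d)$. Hence
\begin{equation}\label{eq:Fderiv}
\partial_iF=\partial_i\ell+\beta\pi_ia_i,\qquad
z^T\nabla^2Fz=z^T\nabla^2\ell\, z+\beta\,\Exp_\pi\big[(1+a)(z-\Exp_\pi z)^2\big].
\end{equation}
Call $\theta$ \emph{balanced} if $\Exp_{\pi_\theta}[\theta-d]=0$. Every policy equals $\pi_\theta$ for exactly one balanced $\theta$, and for this $\theta$ stationarity reads
\begin{equation}\label{eq:stat}
\partial_i\ell(\theta)+\beta\pi_i(\theta_i-d_i)=0\qquad\text{for all }i.
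\end{equation}

\begin{lemma}\label{lem:max}
Let $\beta>0$, and let $\Delta$ be arbitrary. If $\theta$ is balanced and $\pi_\theta$ is stationary, then $\theta\in[0,\Delta]^K$. If $\Delta>0$, all entries of $\theta$ are positive.
\end{lemma}

\begin{proof}
If $\theta_i$ is a largest entry, then $s_S(i)\ge q_S(i)$ for all $S$, so $\partial_i\ell\ge0$. By \eqref{eq:stat}, $\theta_i\le d_i\le\Delta$. In the same way, a smallest entry satisfies $\partial_i\ell\le0$ and $\theta_i\ge d_i\ge0$.

Suppose that $\theta_i=0$. Both terms of \eqref{eq:stat} are then nonpositive, so both vanish. It follows that $d_i=0$ and that $\theta$ vanishes on every list containing $i$. By connectivity, $\theta=d=0$, so $\Delta=0$.
\end{proof}

Next we replace the regularizer by a function of a separable sum. Let
\[
Z(\theta)\defeq\sum_i\pi_i^*e^{\theta_i}(1+d_i-\theta_i),\qquad G(\theta)\defeq\ell(\theta)-\beta\log Z(\theta)\quad\text{where }Z(\theta)>0.
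\]
We have $Z=P\cdot(1-\Exp_{\pi_\theta}[\theta-d])$. Since $-\log(1-t)\ge t$,
\begin{equation}\label{eq:GF}
G(\theta)\ge F(\theta),\qquad\text{with equality if $\theta$ is balanced}.
\end{equation}
At a balanced $\theta$ we have $Z=P>0$, and $\partial_iG$ equals the left-hand side of \eqref{eq:stat}.

The change of variables is $v_i=\Psi(\theta_i)$, where
\[
f(t)\defeq\frac{1-e^{-\alpha t}}{\alpha},\qquad\Psi(t)\defeq\int_0^tf(t')\,dt'.
\]
The map $\Psi$ is an increasing diffeomorphism of $(0,\infty)$ onto itself.

\begin{lemma}\label{lem:convex}
As a function of $v\in(0,\infty)^K$, $\ell$ is convex. If $\Delta\le R_\alpha$, then $Z$ is strictly concave as a function of $v$.
\end{lemma}

\begin{proof}
It suffices to treat one bracket of \eqref{eq:ell}, on the coordinates in its list. Drop the subscript $S$, and set
\[
y_i=e^{\alpha\theta_i},\qquad \bar y=\Exp_qy,\qquad f_i=f(\theta_i)=\frac{1-1/y_i}{\alpha}>0.
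\]
Then $s_i=q_iy_i/\bar y$ and $f'(\theta_i)=1/y_i$. By the chain rule, the Hessian in $v$ is $\diag(f_i)^{-1}M\diag(f_i)^{-1}$, where
\[
M=\alpha\big(\diag(s)-ss^T\big)-\diag\Big(\frac{s_i-q_i}{y_if_i}\Big).
\]
The off-diagonal entries of $M$ are nonpositive. Using $\sum_js_j/y_j=1/\bar y$, we obtain
\[
\sum_jM_{ij}f_j=s_i\Big(\frac1{\bar y}-\frac1{y_i}\Big)-\frac{s_i-q_i}{y_i}=\frac{q_i\,(y_i-\bar y)^2}{y_i\,\bar y^2}\ge0 .
\]
Any vector $z$ can be written as $z_i=f_i\zeta_i$, and then
\begin{equation}\label{eq:picone}
z^TMz=\sum_i\zeta_i^2f_i\sum_jM_{ij}f_j-\sum_{i<j}M_{ij}f_if_j(\zeta_i-\zeta_j)^2\ge0.
\end{equation}
This proves the convexity of $\ell$.

We turn to $Z$. Fix $d_i\in[0,R_\alpha]$. The derivative of $e^t(1+d_i-t)$ with respect to $v=\Psi(t)$ is $e^t(d_i-t)/f(t)$, and we must show that it strictly decreases in $t>0$. Its derivative in $t$ is
\[
\frac{e^t}{f(t)}\Big[(d_i-t)\big(1-g(t)\big)-1\Big],\qquad\text{where } g(t)\defeq\frac{f'(t)}{f(t)}=\frac{\alpha}{e^{\alpha t}-1}.
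\]

\textbf{Case 1} ($g(t)\ge1$). Here $(d_i-t)(1-g)\le t(g-1)<tg<1$, so the bracket is negative.

\textbf{Case 2} ($g(t)<1$, that is, $e^{\alpha t}>1+\alpha$). The bracket is negative exactly when
\[
d_i<B(t)\defeq t+\frac1{1-g(t)}=t+1+\frac{\alpha}{e^{\alpha t}-1-\alpha}.
\]
The function $B$ tends to $\infty$ at both ends of its range. Moreover, $B'(t)=0$ if and only if $e^{\alpha t}-1-\alpha=\alpha e^{\alpha t/2}$, that is, $e^{\alpha t/2}=1+\alpha$. Its unique minimizer and its minimum are therefore
\begin{equation}\label{eq:tstar}
t_*=\frac2\alpha\log(1+\alpha),\qquad B(t_*)=t_*+1+\frac1{1+\alpha}=R_\alpha .
\end{equation}

So the bracket is negative for all $t>0$, except possibly at $t_*$. Each summand of $Z$ is thus strictly concave in its own variable $v_i$, and the lemma follows.
\end{proof}

We now prove the theorem. The regularizer is continuous and nonnegative, so by Lemma~\ref{lem:rep} the sublevel sets of $\losspo$ are compact in the open simplex. A minimizer therefore exists, and it is stationary. We show that there is only one stationary point.

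If $\beta=0$, Lemma~\ref{lem:rep} shows that $\pi^*$ is the only one. If $\beta>0$ and $\Delta=0$, the same follows from Lemma~\ref{lem:max}. Assume from now on that $\beta,\Delta>0$.

\textbf{Under condition (a)}, Lemma~\ref{lem:convex} shows that $\{v\in(0,\infty)^K:Z>0\}$ is open and convex. It also shows that $G$ is strictly convex in $v$ on this set, because $-\log$ is convex and strictly decreasing. By Lemma~\ref{lem:max} and \eqref{eq:stat}, the balanced vector of any stationary policy gives a critical point of $G$ in this set. A strictly convex function has at most one critical point.

\textbf{Under condition (b)}, consider the convex set $\{\theta:\osc(\theta)\le\Delta\}$. By Lemma~\ref{lem:max}, it contains all critical points of $F$. On this set $a\ge-2\Delta$, $s_S\ge e^{-\alpha\Delta}q_S$ and $\pi_\theta\le e^\Delta\pi^*$. Since $\Var(z)=\min_c\Exp(z-c)^2$, the last two inequalities pass to variances. For nonconstant $z$, \eqref{eq:Fderiv} then gives
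\[
z^T\nabla^2Fz\ge\big(e^{-\alpha\Delta}\kappa-2\beta\Delta e^{\Delta}\big)\Var_{\pi^*}(z)+\beta\Var_{\pi_\theta}(z)>0.
\]
So $F$ has at most one critical point modulo constant vectors.

Finally, along \eqref{eq:flow} the loss decreases at rate $\|\Pi\nabla\losspo\|_2^2$. Every trajectory thus stays in a compact subset of the open simplex and exists for all time. By LaSalle's invariance principle its limit points are stationary, so it converges to $\pi^\circ$. The bound on $\osc(\log(\pi^\circ/\pi^*))$ is Lemma~\ref{lem:max} if $\beta>0$, and is trivial if $\beta=0$. \qed

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}
The idea is that a nearly stationary policy is exactly stationary for a nearby reference model and a slightly smaller $\beta$. Theorem~\ref{th:main} applies to this modified problem, and the unused part of the regularizer supplies curvature.

Fix a policy $\pi$. Let $\theta=\log(\pi/\pi^*)$ and $\omega=\osc(\nabla\losspo(\pi))$, where all gradients in this appendix are taken in $\pi$. For $b>0$, define a policy $\rho_b$ and a vector $d^{(b)}$ by
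\[
\rho_b\propto\pi\exp\big(\nabla\losspref(\pi)/b\big),\qquad d^{(b)}=\theta+\nabla\losspref(\pi)/b .
\]
Then $\pi$ is stationary for $\losspref+b\,\dkl(\cdot\,\|\,\rho_b)$, and the mismatch of this problem is $\osc(d^{(b)})$.

Suppose that $\omega\le\beta\delta/2$. Up to a constant vector, $d^{(\beta)}=d+\nabla\losspo(\pi)/\beta$, so $\osc(d^{(\beta)})\le R_\alpha-\delta/2$. Lemma~\ref{lem:max}, applied with reference $\rho_\beta$, gives $\osc(\theta)\le R_\alpha-\delta/2$ as well. Set
\[
\tau=\frac{\delta}{4R_\alpha-2\delta},\qquad b=\frac{\beta}{1+\tau}.
\]
Since $d^{(b)}=(1+\tau)d^{(\beta)}-\tau\theta$, we have
\[
\osc(d^{(b)})\le(1+2\tau)(R_\alpha-\delta/2)=R_\alpha.
\]
By Theorem~\ref{th:main}, $\pi$ is the global minimizer of $\losspref+b\,\dkl(\cdot\,\|\,\rho_b)$. Substituting the definition of $\rho_b$, this says that for every policy $\pi'$,
\[
\losspref(\pi')\ge\losspref(\pi)+\langle\nabla\losspref(\pi),\pi'-\pi\rangle-b\,\dkl(\pi'\,\|\,\pi).
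\]
The regularizer of $\losspo$, evaluated at $\pi'$, exceeds its tangent plane at $\pi$ by exactly $\beta\dkl(\pi'\,\|\,\pi)$. Also, $\beta-b=\beta\delta/(4R_\alpha-\delta)\ge\beta\delta/16$. Therefore
\begin{equation}\label{eq:support}
\losspo(\pi')\ge\losspo(\pi)+\langle\nabla\losspo(\pi),\pi'-\pi\rangle+\frac{\beta\delta}{16}\dkl(\pi'\,\|\,\pi)
\qquad\text{whenever }\omega\le\frac{\beta\delta}2.
\end{equation}

Taking $\pi=\pi^\circ$, for which $\omega=0$, proves the first inequality in \eqref{eq:PL}. For the second, note that $\|\Pi\nabla\losspo(\pi)\|_2^2\ge\omega^2/2$. If $\omega>\beta\delta/2$, this exceeds $\beta^2\delta^2/8$, as required. Otherwise, take $\pi'=\pi^\circ$ in \eqref{eq:support}, and let $T$ be the total variation distance between $\pi$ and $\pi^\circ$. Pinsker's inequality gives
\[
\gap(\pi)\le\omega T-\frac{\beta\delta}{8}T^2\le\frac{2\omega^2}{\beta\delta}\le\frac{4}{\beta\delta}\big\|\Pi\nabla\losspo(\pi)\big\|_2^2 .
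\]
This proves \eqref{eq:PL}.

Along the flow, the gap has derivative $-\|\Pi\nabla\losspo\|_2^2$ and so stays at most $g_0$. Hence
\[
\frac{d}{dt}\gap\le-\frac{\beta\delta}{4}\min\Big\{1,\frac{\beta\delta}{2g_0}\Big\}\gap,
\]
and Gr\"onwall's inequality gives the rate. Finally, $\gap(\piref)\le\ell(d)\le\Delta\sum_Sw_S$. For pairwise data with $\mu\equiv1$ this is less than $4$, which justifies the choice $g_0=4$. \qed

\section{Proof of Theorem~\ref{th:minima}}\label{app:minima}
We first show that, above the threshold, a single rare response sees a potential with two wells. We then place many such responses in one instance.

For $A>1$, $\Delta>0$ and $u>0$, define
\[
\varphi(t)=\sigma(\log A+\alpha t)-\sigma(\log A),\qquad J(t)=\int_0^t\varphi(t')\,dt',\qquad W_u(t)=uJ(t)+e^t(t-\Delta-1).
\]

\begin{lemma}\label{lem:wells}
Let $R>R_\alpha$. There are a rational $A>1$, a number $\Delta\in(R_\alpha,R)$ for which $\Lambda\defeq A^{1/\alpha}e^\Delta$ is rational, and numbers $0<u_0<u'$ with the following properties. For $u\in\{u_0,u'\}$, the function $W_u$ has exactly two local minimizers $t^-<t^+$, which depend on $u$. Both lie in $(0,\Delta)$, and $W_u''(t^\pm)>0$. Moreover, $W_u(t^-)=W_u(t^+)$ for $u=u_0$, and $W_u(t^-)<W_u(t^+)$ for $u=u'$.
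\end{lemma}

\begin{proof}
We have $W_u'(t)=u\varphi(t)-e^t(\Delta-t)$, which is negative for $t\le0$ and positive for $t\ge\Delta$. On $(0,\Delta)$ it equals $\varphi\cdot(u-h)$, where $h(t)=e^t(\Delta-t)/\varphi(t)$. Note that $h(0^+)=\infty$ and $h(\Delta^-)=0$. Since $\varphi(t)$ is proportional to $(e^{\alpha t}-1)/(1+Ae^{\alpha t})$,
\[
(\log h)'(t)=1-g(t)-\frac1{\Delta-t}-\frac{\alpha}{1+Ae^{\alpha t}} .
\]
The three subtracted terms are convex on $(0,\Delta)$, the second strictly so. Hence $(\log h)'$ is strictly concave, and it tends to $-\infty$ at both ends.

By \eqref{eq:tstar}, $1-g(t_*)=1/(R_\alpha-t_*)$. Fix $\Delta_1\in(R_\alpha,R)$. For a large enough rational $A$, we then have $(\log h)'(t_*)>0$ for all $\Delta\ge\Delta_1$. Choose $\Delta\in[\Delta_1,R)$ so that $\Lambda$ is rational.

It follows that $h$ decreases to a value $h_1>0$, increases to a value $h_2>h_1$, and then decreases to $0$, with $h'\neq0$ except at the two turning points. For $u\in(h_1,h_2)$, the equation $h=u$ has three roots. The outer ones, $t^-$ and $t^+$, are the local minimizers of $W_u$, and $W_u''=-\varphi h'>0$ there. The difference
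\[
W_u(t^+)-W_u(t^-)=\int_{t^-}^{t^+}\varphi(t)\,(u-h(t))\,dt
\]
extends continuously to $u\in[h_1,h_2]$. It is negative at $h_1$ and positive at $h_2$, and its derivative in $u$ is $J(t^+)-J(t^-)>0$. Let $u_0$ be its zero, and take any $u'\in(u_0,h_2)$.
\end{proof}

\textbf{The instance.} Fix $A$, $\Delta$ and $\Lambda$ as in Lemma~\ref{lem:wells}. There are $m$ \emph{special} responses with reward $\log A$, and $N=K-m$ \emph{ordinary} responses with reward $0$. The reference model is proportional to $\Lambda$ on the special responses and to $1$ on the ordinary ones. Set $\eta=A^{1/\alpha}/N$. The remaining parameters are $u\in(0,u']$, $\lambda\in(0,\eta]$, and numbers $c_{ii'}\in\{1,2\}$ indexed by pairs of special responses. The distribution $\D$ assigns
\begin{itemize}
\item mass $\beta\eta u/N$ to each unordered pair of a special and an ordinary response,
\item mass $\beta\eta\lambda c_{ii'}$ to each unordered pair $\{i,i'\}$ of distinct special responses,
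\item the remaining mass uniformly to the other ordered pairs, including the diagonal ones.
\end{itemize}
The mass of an unordered pair is split between its two orders in the BT ratio. Below, constants in $O(\cdot)$ depend only on $\alpha$, $\beta$ and the choices in Lemma~\ref{lem:wells}. The first two classes have total mass $O(\eta m)$, so the instance is standard once $\eta m$ is below a small constant, as we assume.

The policy $\pi^*$ is proportional to $A^{1/\alpha}$ on special responses and to $1$ on ordinary ones. So $d$ equals $\Delta$ on the former and $0$ on the latter, and the mismatch is $\Delta$.

For $\xi\in\R^m$, let $\pi_\xi$ denote $\pi_\theta$ with $\theta=\xi$ on the special responses and $\theta=0$ on the ordinary ones. Put $\psi(t)=\frac1\alpha\log\cosh(\alpha t/2)$ and
\[
U=\sum_ie^{\xi_i},\qquad V=\sum_ie^{\xi_i}(\xi_i-\Delta),\qquad\Gamma=\sum_{i<i'}c_{ii'}\,\psi(\xi_i-\xi_{i'}).
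\]
In \eqref{eq:ell}, the bracket of a special--ordinary pair is $J(\xi_i)$, that of two special responses is $\psi(\xi_i-\xi_{i'})$, and all others vanish. Also, $P=(1+\eta U)/(1+\eta m)$ and $\Exp_{\pi_\xi}[\theta-d]=\eta V/(1+\eta U)$. Substituting into \eqref{eq:F} gives
\begin{equation}\label{eq:H}
\losspo(\pi_\xi)=C'+\beta\eta H(\xi),\qquad H(\xi)=\sum_iW_u(\xi_i)+\Phi(U,V)+\lambda\Gamma,
\end{equation}
where $C'=\losspref(\pi^*)+\beta\log(1+\Lambda m/N)$ and
\[
\Phi(U,V)=-\frac{\eta UV}{1+\eta U}+U-\frac{\log(1+\eta U)}{\eta}.
\]

\begin{lemma}\label{lem:reduce}
The instance has the following properties.
\begin{enumerate}
\item[(i)] Every stationary policy equals $\pi_\xi$ for some $\xi\in[-\Delta,\Delta]^m$.
\item[(ii)] If $\nabla H(\xi)=0$ and $\nabla^2H(\xi)\succ0$, then $\pi_\xi$ is a strict local minimum of $\losspo$.
\item[(iii)] On $[-\Delta,\Delta]^m$, each partial derivative of $\Phi+\lambda\Gamma$ with respect to $\xi$ is $O(\eta m)$, and so is the operator norm of its Hessian. Moreover, $\Phi=\eta(U^2/2-UV)+O(\eta^2m^3)$.
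\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\theta$ be the balanced vector of a stationary policy. By Lemma~\ref{lem:max}, $\theta\in[0,\Delta]^K$. Suppose that $\theta_j>\theta_{j'}$ for two ordinary responses. They are compared with every other response in the same way, and each pair's contribution to $\partial_j\ell$ increases with $\theta_j$. The pair $\{j,j'\}$ itself contributes positively to $\partial_j\ell$ and negatively to $\partial_{j'}\ell$. Hence $\partial_j\ell>\partial_{j'}\ell$. Also $\pi_j\theta_j>\pi_{j'}\theta_{j'}$, because $\theta\ge0$. Since $d_j=d_{j'}=0$, this contradicts \eqref{eq:stat}. So $\theta$ is constant on the ordinary responses, and subtracting this constant gives $\xi$.

(ii) The special entries of $\nabla F$ vanish, the ordinary entries are equal by symmetry, and all entries sum to zero. So $\pi_\xi$ is stationary. Split $\R^K$ into the vectors that are constant on the ordinary responses, and the zero-sum vectors supported on the ordinary responses. By symmetry, $\nabla^2F$ has no cross terms between these subspaces. On the first it is positive definite modulo constant vectors, by hypothesis. On the second it is positive definite by \eqref{eq:Fderiv}. Indeed, there $\Exp_\pi z=0$, and $a_j\ge0$ for ordinary $j$ by Lemma~\ref{lem:max}.

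(iii) On the cube, $U>0$ and $U,|V|=O(m)$. We have
\[
\partial_V\Phi=-\frac{\eta U}{1+\eta U},\qquad\partial_U\Phi=\frac{\eta U}{1+\eta U}-\frac{\eta V}{(1+\eta U)^2}.
\]
These are $O(\eta m)$, and the second derivatives of $\Phi$ in $(U,V)$ are $O(\eta)$. The functions $U$ and $V$ are separable in $\xi$, with bounded derivatives. So the gradient of $\Phi$ in $\xi$ has entries $O(\eta m)$, and its Hessian has diagonal entries $O(\eta m)$ and off-diagonal entries $O(\eta)$. The same bounds hold for $\lambda\Gamma$, since $\lambda\le\eta$. The last claim is Taylor's formula in $\eta U$.
\end{proof}

To prove the theorem, take $u=u'$, $\lambda=\eta$, $c_{ii'}\equiv1$ and $m=\lfloor K/C_1\rfloor$. Choosing the constant $C_1$ large makes $\eta m$ as small as we wish. Choose disjoint intervals $I^\pm=[t^\pm-\epsilon_0,t^\pm+\epsilon_0]\subset(0,\Delta)$ on which $W_u''\ge c_0>0$.

Consider one of the $2^m$ boxes formed by taking a product of these intervals, and minimize $H$ over it. By Lemma~\ref{lem:reduce}(iii), the outward partial derivative of $H$ on each face is at least $c_0\epsilon_0-O(\eta m)>0$. The minimizer is therefore interior, and there $\nabla^2H\succeq(c_0-O(\eta m))I\succ0$. By Lemma~\ref{lem:reduce}(ii), each box yields a strict local minimum of $\losspo$, and these are distinct.

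If some coordinate of such a minimizer lies in $I^+$, moving it to $t^-$ decreases $H$ by at least $W_u(t^+)-W_u(t^-)-O(\eta m)>0$. Thus at least $2^m-1$ of the local minima are not global. This is at least $2^{cK}$ for $c=1/(2C_1)$ and all large $K$. \qed

\section{Proof of Theorem~\ref{th:complexity}}\label{app:complexity}
For part (i) we solve the convex program of Appendix~\ref{app:main}. For part (ii) we use the two wells of Appendix~\ref{app:minima} to encode a cut in a graph.

\subsection{Proof of part (i)}
We use the following consequence of the ellipsoid method \citep[Section~4.3]{gls1988}. Suppose that a convex body is given by a weak membership oracle, together with a ball that it contains and a ball that contains it. Then weak linear optimization over the body can be solved to accuracy $\epsilon$ in oracle time polynomial in the size of this description and $\log(1/\epsilon)$.

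Let $\chi(z)=-\log z$ for $z\ge1/e$, and $\chi(z)=2-ez$ for $z\le1/e$. This function is convex, decreasing and Lipschitz. For $v\in[0,8]^K$, define
\[
\tilde G(v)=\ell(\theta)+\beta\chi(Z(\theta)),\qquad\text{where }\theta_i=\Psi^{-1}(v_i).
\]
By Lemma~\ref{lem:convex} and continuity, $\tilde G$ is convex on the cube.

Let $\theta^\circ$ be the balanced vector of $\pi^\circ$. Lemma~\ref{lem:max} gives $\theta^\circ\in[0,4]^K$, and $\Psi(4)\le8$, so $\Psi(\theta^\circ)$ lies in the cube. At this point $Z=P\ge1$, so $\tilde G$ takes the value $\min F$ by \eqref{eq:GF}. Moreover,
\[
\min F\le G(0)=-\beta\log(1+\Exp_{\pi^*}d)\le0.
\]
Where $Z<1/e$, we have $\tilde G>\beta$, because $\ell\ge0$. Where $Z\ge1/e$, we have $\tilde G=G\ge F$. It follows that $\min\tilde G=\min F$, and that for $\epsilon<\beta$ every $\epsilon$-minimizer of $\tilde G$ gives an $\epsilon$-minimizer $\pi_\theta$ of $\losspo$.

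It remains to check that $\tilde G$ can be minimized efficiently. Since $(\pi_i^*)^\alpha\propto\D(i,1)/\D(1,i)$, we can evaluate $\tilde G$ to $k$ bits in time polynomial in $k$ and the input length. On the relevant bounded range, $\tilde G$ is bounded and Lipschitz in $\theta$ for the maximum norm, with constants depending only on $\alpha$ and $\beta$. The map $\Psi^{-1}$ is $\frac12$-H\"older on $[0,8]$, since $f(t)/t$ is bounded below on bounded intervals. So $\tilde G$ is $\frac12$-H\"older in $v$.

Let $B_0$ be a rational upper bound on $|\tilde G|+2$. The truncated epigraph
\[
\{(v,t):v\in[0,8]^K,\ \tilde G(v)\le t\le B_0\}
\]
is a convex body with a polynomial-time weak membership oracle. It contains the unit ball centered at $(4,\dots,4,B_0-1)$ and lies in an explicit larger ball. Weakly minimize $t$ over this body to accuracy a small multiple of $\epsilon^2$, and project the resulting $v$ onto the cube. By H\"older continuity, this gives an $\epsilon/2$-minimizer of $\tilde G$.

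Finally, round $\pi_\theta$ to a rational policy, with relative error a small multiple of $\epsilon$ in each entry. This takes polynomially many bits, because $|\log\pi^*_i|$ is polynomially bounded. By \eqref{eq:Fderiv}, it changes the loss by at most $\epsilon/2$. \qed

\subsection{Proof of part (ii)}
Computing the size of a maximum cut in an unweighted graph is NP-hard \citep{garey1976}. Given a graph with $m/2$ vertices and maximum cut size $M_0$, add $m/2$ isolated vertices. Every cut of the original graph extends to a bisection of the new one, so the largest bisection also has size $M_0$. We may assume that $m$ is large.

Use the instance of Appendix~\ref{app:minima}, with one special response per vertex. Let $c_{ii'}=1$ on edges and $c_{ii'}=2$ on non-edges, and set
\[
N=m^7,\qquad\lambda=\eta/m^3,\qquad u=u_0+\eta u_1,
\]
where $u_1=O(m)$ is chosen below. Write $W=W_{u_0}$, with minimizers $t^\pm$. On $[-\Delta,\Delta]^m$, \eqref{eq:H} and Lemma~\ref{lem:reduce}(iii) give
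\begin{equation}\label{eq:Hexp}
H=\sum_iW(\xi_i)+\eta Q+\lambda\Gamma+O(\eta^2m^3),\qquad Q\defeq u_1\sum_iJ(\xi_i)+\frac{U^2}{2}-UV.
\end{equation}
By Lemma~\ref{lem:reduce}(i), the minimum of $\losspo$ is attained at some $\pi_\xi$ with $\xi$ in this cube.

\textbf{Rounding to the wells.} The only global minimizers of $W$ are $t^\pm$, and they are nondegenerate. So there is a $c_1>0$ such that $W(t)\ge W(t^-)+c_1\operatorname{dist}(t,\{t^-,t^+\})^2$ on $[-\Delta,\Delta]$. The partial derivatives of $\eta Q+\lambda\Gamma$ are $O(\eta m)$ on the cube. Moving a coordinate a distance $s$ to its nearest well therefore increases the sum of the first three terms of \eqref{eq:Hexp} by at most $O(\eta m)s-c_1s^2\le O(\eta^2m^2)$. Since $\eta^2m^3=O(\lambda/m)$, we conclude that
\begin{equation}\label{eq:discrete}
\min H=mW(t^-)+\min_{\xi\in\{t^-,t^+\}^m}\big(\eta Q+\lambda\Gamma\big)+O(\lambda/m).
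\end{equation}

\textbf{Enforcing a bisection.} Suppose that $m/2+\nu$ coordinates of $\xi$ equal $t^+$ and the rest equal $t^-$. Then
\[
\sum_iJ(\xi_i)=m\bar J+\nu J_1,\qquad U=m\bar U+\nu U_1,\qquad V=m\bar V+\nu V_1 .
\]
Here a bar denotes the average of the corresponding summand over the two wells, and the subscript $1$ denotes its value at $t^+$ minus its value at $t^-$. We have $J_1>0$ and $U_1>0$. Since $W'(t^\pm)=0$, we also have $V_1=-u_0(\varphi(t^+)-\varphi(t^-))<0$. Choose
\[
u_1=-\,m\,\frac{\bar UU_1-\bar UV_1-\bar VU_1}{J_1}.
\]
This cancels the term of $Q$ that is linear in $\nu$, and leaves
\[
Q=Q_0+\gamma\nu^2,\qquad Q_0=u_1m\bar J+m^2\big(\bar U^2/2-\bar U\bar V\big),\qquad\gamma=U_1^2/2-U_1V_1>0.
\]
Now $0\le\lambda\Gamma=O(\eta/m)$, which is less than $\eta\gamma$ for large $m$. The minimum in \eqref{eq:discrete} is therefore attained with $\nu=0$. For such $\xi$ we have $\Gamma=\psi_0\cdot(m^2/2-\mathrm{cut}(\xi))$, where $\psi_0=\psi(t^+-t^-)>0$ and $\mathrm{cut}(\xi)$ counts the edges between the two wells. Hence
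\begin{equation}\label{eq:value}
\min\losspo=C'+\beta\eta\Big[mW(t^-)+\eta Q_0+\lambda\psi_0\Big(\frac{m^2}2-M_0\Big)+O(\lambda/m)\Big].
\end{equation}

\textbf{Precision.} The triple $(t^-,t^+,u_0)$ solves the fixed system
\[
W_u'(t^-)=0,\qquad W_u'(t^+)=0,\qquad W_u(t^+)-W_u(t^-)=0,
\]
whose entries are elementary functions. At the solution, its Jacobian is triangular with positive diagonal entries $W''(t^-)$, $W''(t^+)$ and $J_1$. Newton's method from a fixed rational starting point therefore computes the triple to any inverse-polynomial accuracy in polynomial time.

Replace the masses $\beta\eta u/N$ and $\beta\eta\lambda$ by rationals of $O(\log m)$ bits with relative error at most $\eta^2$. This amounts to perturbing $u$ and $\lambda$, so Lemma~\ref{lem:reduce} still applies. It changes $H$ on the cube by $O(\eta^2m)$, so \eqref{eq:value} remains valid, with $C'$ computed for the rounded data. Since $A$ and $\Lambda$ are rational, we have built a rational standard instance with $\Delta<R$ in polynomial time.

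In \eqref{eq:value}, changing $M_0$ by one changes the value by $\beta\eta\lambda\psi_0=\Theta(m^{-17})$. The error term is $O(m^{-18})$, and $K^{-3}\le m^{-21}$. All the other terms can be computed to accuracy $m^{-21}$ in polynomial time, and so can the loss of a given rational policy. Evaluating the loss of any $K^{-3}$-minimizer thus determines $M_0$, which completes the reduction. \qed

\end{document}
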